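# A Randomized Strongly Polynomial Interior Point Algorithm for Approximate Operator Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the central path of a quadratic semidefinite problem with quadratic term $\Omega(Z)=\sum_a H_a^*ZH_a$, without assuming convexity. Following this path toward large barrier parameters leads to operator scaling, in which $l$ complex $n\times n$ matrices are to be brought within $\epsilon$ of doubly stochastic position. This is possible for every $\epsilon$ exactly when the input has positive capacity. For all such inputs, we give a randomized interior point algorithm whose number of arithmetic operations is polynomial in $n$, $l$ and $\log\frac1\epsilon$. The bound involves neither the size of the entries nor a condition number, and on rational data the algorithm uses polynomial space. The main ingredient is a formula for the starting point. Inverting one random matrix, of order polynomial in $n$ and $1/\epsilon$, gives an $\epsilon$-scaling with probability at least $1/2$. In particular, scaling to inverse polynomial accuracy can be done in randomized NC.

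**Keywords:** Quadratic semidefinite optimization, Interior-point methods, Operator scaling, Strongly polynomial algorithm, Random matrices.

**Mathematics subject classification:** 90C22, 90C51, 68W20, 60B20.

## 1. Introduction

This paper concerns the quadratic semidefinite problem

$$
(P)\qquad \min\ C\bullet Z+\tfrac12\, Z\bullet\Omega(Z)\quad \text{s.t. } Z\succeq0,
\qquad\qquad \Omega(Z)=\sum_{a=1}^l H_a^*ZH_a, \tag{1.1}
$$

with $\Omega$ self-adjoint, and its central path

$$
S=C+\Omega(Z),\qquad ZS=\mu E,\qquad Z,S\succ0, \tag{1.2}
$$

where $E$ is the identity matrix. Peyghami and Fathi Hafshejani [20] study such operators, with real data and linear equality constraints. They obtain an $O(\sqrt n\log n\log\frac n\epsilon)$ iteration bound for a large-update Interior Point Method (IPM). Their analysis needs the convexity condition $Z\bullet\Omega(Z)\ge0$ for all symmetric $Z$. Contrary to a remark in [20, Section 2], this does not follow from the form (1.1). That form says instead that $\Omega$ is completely positive, and we build on this property.

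The nonconvex instances of (1.1) contain a well-known problem. Given $A_1,\dots,A_l\in\mathbb C^{n\times n}$, put

$$
T(X)=\sum_a A_aXA_a^*,\qquad T^*(Y)=\sum_aA_a^*YA_a,\qquad H_a=\begin{pmatrix}0&A_a^*\\A_a&0\end{pmatrix}.
$$

From now on, $\Omega$ is formed from these $H_a$. Then $\Omega(X\oplus Y)=T^*(Y)\oplus T(X)$, so $\Omega$ is indefinite unless it vanishes. After $Z$ is divided by $\sqrt\mu$, the formal limit of (1.2) as $\mu\to\infty$ is $Z\Omega(Z)=E$. For $Z=X\oplus Y$, this says that the matrices $B_a=Y^{1/2}A_aX^{1/2}$ satisfy

$$
\sum_aB_aB_a^*=E,\qquad \sum_aB_a^*B_a=E. \tag{1.3}
$$

Finding such $X$ and $Y$ is the *operator scaling* problem. For $Z=X\oplus Y\succ0$, define

$$
C(Z)=Z^{-1}-\Omega(Z),\qquad \operatorname{def}(Z)=C(Z)\bullet Z=2n-2\,Y\bullet T(X).
$$

We call $Z$ an *$\epsilon$-scaling* if $C(Z)\succeq0$ and $\operatorname{def}(Z)\le\epsilon$. The two errors in (1.3) then have total trace norm at most $\epsilon$. Gurvits [11] showed that (1.3) can be approximated arbitrarily well if and only if the *capacity*

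$$
\operatorname{cap}(T)=\inf_{X\succ0}\frac{\det T(X)}{\det X}
$$

is positive.

Operator scaling underlies algorithms for noncommutative rank and for Brascamp–Lieb constants [9, 10]. Garg et al. [10] proved that alternating normalization takes time polynomial in the bit length of the data and in $1/\epsilon$. Allen-Zhu et al. [1] reduced the dependence on the accuracy to $\log\frac1\epsilon$, and Bürgisser et al. [3] extended their method to general group actions. Later, Hirai et al. [14] developed IPMs on manifolds for these problems. Criscitiello et al. [4] showed that negative curvature forces the barrier parameters of natural domains in that approach to grow with the diameter. All of these complexity bounds depend on the bit length of the data or on a condition measure.

Strongly polynomial algorithms, whose operation counts have no such dependence, are known in two special cases. Linial et al. [17] gave one for nonnegative matrices. For frames, Diakonikolas et al. [7] gave a randomized algorithm polynomial in $1/\epsilon$, and Dadush and Ramachandran [5] gave a deterministic one polynomial in $\log\frac1\epsilon$. For general operators, positivity of the capacity can be decided algebraically [16], but that decision does not provide a scaling. To our knowledge, no strongly polynomial algorithm for operator scaling was known, even for fixed $\epsilon$.

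In this paper, we prove the following two results. An *operation* means a real addition, subtraction, multiplication, division or comparison, or a toss of a fair coin. Data are *rational* if their real and imaginary parts are rational.

**Theorem 1.1.** *Let $\operatorname{cap}(T)>0$ and $0<\epsilon\le\frac12$. Algorithm 1, which inverts a single random matrix of order $O(n^6\epsilon^{-3}\log\frac n\epsilon)$, returns an $\epsilon$-scaling with probability at least $\frac12$. For rational data of length $L$, it can be implemented by randomized circuits of size polynomial in $L/\epsilon$ and depth polynomial in $\log(L/\epsilon)$.*

**Theorem 1.2.** *Let $0<\epsilon\le\frac12$. Algorithm 2 performs a number of operations bounded by a polynomial in $n$, $l$ and $\log\frac1\epsilon$. It either returns an $\epsilon$-scaling or reports failure. If $\operatorname{cap}(T)>0$, the probability of failure is at most $\frac12$. For rational data of length $L$, all numbers that it computes have length polynomial in $L$ and $\log\frac1\epsilon$.*

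Repetition makes the failure probability exponentially small. Corollary 6.1 treats the approximation of the capacity, real scalings and rectangular matrices.

Several ingredients come from earlier work. The block matrices used in Algorithm 1 are the blow-ups of invariant theory [6, 16]. Equation (1.2) is known in free probability as the equation for the resolvent of large Gaussian block matrices [12, 13]. That theory has been connected with noncommutative rank in [15] and with capacity in [18].

The error bounds of [12] are polynomial in the inverse of a regularization parameter. Our main estimate, Theorem 3.1, is logarithmic in that parameter. It measures the error by the proximity function of primal-dual IPMs and averages over the number of blocks. An integrality argument then removes the regularization, and with it all dependence on the data.

Section 2 collects preliminary facts. Section 3 introduces the starting point and proves Theorem 1.1. Section 4 describes the IPM, and Section 5 shows that a constant step size is admissible. Theorem 1.2 is proved in Section 6, and Section 7 concludes.

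We use the following notation. For Hermitian matrices, $U\bullet V=Tr(UV)$. The norm $\|\cdot\|$ is the spectral norm, and $\|U\|_Z=\|Z^{-1/2}UZ^{-1/2}\|$. The Hermitian part of $U$ is $(U+U^*)/2$. Bold letters denote arrays of $n\times n$ blocks, and $\operatorname{btr}\mathbf U=\sum_r\mathbf U_{rr}$ is the sum of the diagonal blocks. Expectation is written $\mathbb E$.

## 2. Preliminaries

For positive definite $n\times n$ matrices $X,S$ and for $\mu>0$, let

$$
\Psi(X,S;\mu)=\frac{X\bullet S}{\mu}-n-\log\det\frac{XS}\mu .
$$

This is twice the proximity function induced by the logarithmic kernel $\frac{t^2-1}2-\log t$.

**Lemma 2.1.** *We have $\Psi\ge0$. If $0<\delta\le\frac12$ and $\Psi(X,S;\mu)\le\delta^2/3$, then all eigenvalues of $XS/\mu$ lie in $[1-\delta,1+\delta]$.*

*Proof.* The value $\Psi$ is the sum of $t-1-\log t$ over these eigenvalues. This function is strictly convex, has its minimum $0$ at $t=1$, and is at least $\delta^2/2-\delta^3/3\ge\delta^2/3$ at $t=1\pm\delta$. □

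A *change of basis* by invertible matrices $P,Q$ is the substitution

$$
A_a\to Q^*A_aP,\quad X\to P^{-1}XP^{-*},\quad Y\to Q^{-1}YQ^{-*},\quad C\to P^*CP,\quad D\to Q^*DQ. \tag{2.1}
$$

Here $C$ and $D$ are $n\times n$ cost matrices attached to $X$ and $Y$. The products $X(C+T^*(Y))$ and $Y(D+T(X))$ change by similarities, so $\epsilon$-scalings are preserved. The capacity is multiplied by $|\det P\det Q|^2$.

**Lemma 2.2.** *If $\operatorname{cap}(T)>0$ and $0<\gamma<1$, there are $X_*,Y_*\succ0$ such that*

$$
X_*^{-1}=E+T^*(Y_*),\qquad T(X_*)=(1-\gamma)Y_*^{-1}.
$$

*Proof.* The function $Tr(X)+(1-\gamma)\log\det T(X)-\log\det X$ is bounded below by

$$
Tr(X)-\gamma\log\det X+(1-\gamma)\log\operatorname{cap}(T).
$$

It therefore has a minimizer $X_*\succ0$. With $Y_*=(1-\gamma)T(X_*)^{-1}$, the first equation says that the gradient vanishes at $X_*$. □

The next lemma will be used in two counting arguments.

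**Lemma 2.3.** *Let $K>1$ and $z_1,\dots,z_m>0$. These numbers can be labeled large, medium or small so that:*

i) *large numbers are at least $K$, small numbers are at most $1/K$, and medium numbers lie in $[K^{-m},K^m]$;*

ii) *a large number times a number that is not small is at least $K$;*

iii) *a small number times a number that is not large is at most $1/K$.*

*Proof.* One of the $m+1$ intervals $(K^s,K^{s+1})$, $0\le s\le m$, contains none of the numbers $\max(z_i,1/z_i)$. Call $z_i$ large if $z_i\ge K^{s+1}$ and small if $z_i\le K^{-s-1}$. All other $z_i$ lie in $[K^{-s},K^s]$. □

We also recall how a scaling determines the capacity. The argument is that of [10, 17].

**Lemma 2.4.** *If $X\oplus Y$ is an $\epsilon$-scaling and $\epsilon\le1$, then*

$$
(1-\epsilon/2)^n\le\operatorname{cap}(T)\det X\det Y\le1 .
$$

*Proof.* By (2.1), assume $X=Y=E$. Then $\operatorname{cap}(T)\le\det T(E)\le1$.

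Let $U\succ0$ have eigenvalues $x_j$ and orthonormal eigenvectors $u_j$, and let $v_i$ be orthonormal eigenvectors of $T(U)$. The matrix $b_{ij}=\sum_a|v_i^*A_au_j|^2$ has row and column sums at most $1$ and total sum at least $n-\epsilon/2$.

Subtract multiples of permutation matrices from $(b_{ij})$, each time creating a new zero and keeping the entries nonnegative, for as long as possible. Let $\sigma$ be the total weight subtracted. By König's theorem, the remainder is supported on at most $n-1$ rows and columns in total. Hence $n-\epsilon/2\le n\sigma+(n-1)(1-\sigma)$, that is, $\sigma\ge1-\epsilon/2$. The arithmetic-geometric mean inequality now gives

$$
\det T(U)=\prod_i\sum_jb_{ij}x_j\ge\sigma^n\det U. \qquad\square
$$

## 3. The Random Starting Point and Its Properties

Let $\mathbf A$ be the $p\times q$ array with blocks

$$
\mathbf A_{rs}=\sum_{a=1}^l g_{ars}A_a. \tag{3.1}
$$

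For now, the $g_{ars}$ are independent standard complex Gaussians, so that $\mathbb E|g_{ars}|^2=1$. For $n\times n$ matrices $C,D\succ0$, put $\mathbf C=E_q\otimes C$ and $\mathbf D=E_p\otimes D$. Consider

$$
\mathbf M=\begin{pmatrix}\mathbf C&-\mathbf A^*\\ \mathbf A&\mathbf D\end{pmatrix},\qquad
\mathbf M^{-1}=\begin{pmatrix}\mathbf X&\mathbf R\\-\mathbf R^*&\mathbf Y\end{pmatrix}, \tag{3.2}
$$

where

$$
\mathbf Y=(\mathbf D+\mathbf A\mathbf C^{-1}\mathbf A^*)^{-1},\qquad \mathbf R=\mathbf C^{-1}\mathbf A^*\mathbf Y,\qquad \mathbf X=\mathbf C^{-1}-\mathbf R\mathbf A\mathbf C^{-1}. \tag{3.3}
$$

We also have $\mathbf X=(\mathbf C+\mathbf A^*\mathbf D^{-1}\mathbf A)^{-1}$. Thus $0\prec\mathbf X\preceq\mathbf C^{-1}$ and $0\prec\mathbf Y\preceq\mathbf D^{-1}$. When $D=0$, the matrix $\mathbf M$ is invertible exactly when $\mathbf A$ has full row rank, and (3.2) and (3.3) then remain valid.

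The following theorem shows that the block traces of $\mathbf X$ and $\mathbf Y$ nearly solve a weighted form of (1.2) for most $p$ and $q$.

**Theorem 3.1.** *Let $C,D\succ0$, $X_{pq}=\operatorname{btr}\mathbf X$ and $Y_{pq}=\operatorname{btr}\mathbf Y$. For each $q\ge1$,*

$$
\sum_{p=1}^\infty\mathbb E\,\Psi\big(Y_{pq},\,D+T(X_{pq});\,p\big)\le\log\det\big(E+qD^{-1}T(C^{-1})\big), \tag{3.4}
$$

*and for each $p\ge1$,*

$$
\sum_{q=1}^\infty\mathbb E\,\Psi\big(X_{pq},\,C+T^*(Y_{pq});\,q\big)\le\log\det\big(E+pC^{-1}T^*(D^{-1})\big). \tag{3.5}
$$

*Proof.* Replacing $(\mathbf A,C,D)$ by $(-\mathbf A^*,D,C)$ exchanges the two statements, so we prove (3.4). We omit the subscripts of $X$ and $Y$.

We first compute the trace term of $\Psi$ by Gaussian integration by parts, as in [12]. The identity $\mathbb E[gf]=\mathbb E[\partial f/\partial\bar g]$ applies because $\mathbf M^{-1}$ and its first derivatives are bounded. With $\mathbf B_{ars}=e_re_s^T\otimes A_a$, differentiation of $\mathbf M^{-1}$ gives

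$$
\partial\mathbf R/\partial\bar g_{ars}=\mathbf X\mathbf B_{ars}^*\mathbf Y .
$$

Therefore

$$
\mathbb E\,Tr(\mathbf A\mathbf R)=\sum_{a,r,s}\mathbb E\,Tr(A_a\mathbf X_{ss}A_a^*\mathbf Y_{rr})=\mathbb E\,[Y\bullet T(X)].
$$

Since $\mathbf A\mathbf R+\mathbf D\mathbf Y=E$, it follows that

$$
\mathbb E\,[Y\bullet(D+T(X))]=np. \tag{3.6}
$$

We turn to the determinant term. Let $\mathbf b$ be one more independent block row of the form (3.1), and put

$$
u_p=\mathbb E\log\det(D+\mathbf b\mathbf X\mathbf b^*),\qquad p\ge0,
$$

where $\mathbf X=\mathbf C^{-1}$ for $p=0$. The conditional mean of $\mathbf b\mathbf X\mathbf b^*$ given $\mathbf A$ is $T(X)$. By Jensen's inequality,

$$
\log\det D\le u_p\le\mathbb E\log\det(D+T(X))\le\log\det(D+qT(C^{-1})). \tag{3.7}
$$

If $\mathbf b$ is appended to $\mathbf A$, the Schur complement formula shows that the last diagonal block of the new $\mathbf M^{-1}$ is $(D+\mathbf b\mathbf X\mathbf b^*)^{-1}$. The block rows are exchangeable. So, for an array with $p$ block rows, $\mathbb E\log\det\mathbf Y_{rr}=-u_{p-1}$ for every $r$. Concavity of $\log\det$ gives

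$$
\mathbb E\log\det(Y/p)\ge-u_{p-1}. \tag{3.8}
$$

By (3.6)–(3.8), the $p$-th term of (3.4) is at most $u_{p-1}-u_p$. The sum telescopes, and the outer bounds in (3.7) complete the proof. □

The right-hand sides of (3.4) and (3.5) depend on the data. To remove this dependence, we take $D=0$ and keep $p/q$ slightly below $1$. Given $0<\epsilon\le\frac12$, let

$$
w=\lceil10n/\epsilon\rceil,\qquad\gamma=1/w,\qquad\delta=\gamma/4,\qquad N=wk, \tag{3.9}
$$

where $k$ is a power of two between $10^6n^2w^2\log w$ and four times that number.

**Algorithm 1: Scaling by one matrix inversion**

> **Input** $A_1,\dots,A_l$ and an accuracy parameter $\epsilon$;
> **begin**
> &emsp;choose $p\in\{N-2k+1,\dots,N-k\}$ and $q\in\{N+1,\dots,N+k\}$ uniformly and independently;
> &emsp;form the random array $\mathbf A$ of (3.1);
> &emsp;$\mathbf Y:=(\mathbf A\mathbf A^*)^{-1}$; $\ \mathbf X:=E-\mathbf A^*\mathbf Y\mathbf A$;
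> &emsp;$Z:=\big(\frac{1-\gamma}q\operatorname{btr}\mathbf X\big)\oplus\operatorname{btr}\mathbf Y$;
> &emsp;**if** the inverse exists, $Z\succ0$, $C(Z)\succeq\frac\gamma2Z^{-1}$ and $\operatorname{def}(Z)\le\epsilon$
> &emsp;**then** return $Z$ **else** report failure;
> **end**

The Gaussians will be replaced by coin tosses at the end of this section. Note that $q\le2N$ and

$$
1-3\gamma\le p/q\le1-\gamma .
$$

This interval contains no fraction with denominator at most $n$. The next lemma uses this fact to confine all approximate solutions of the centering equations to a region whose size is independent of the data.

**Lemma 3.1.** *Suppose that $C\succeq0$ and*

$$
T(E)=(1-\gamma)E,\qquad C+T^*(E)=E. \tag{3.10}
$$

*Let $C\preceq C'\preceq2E$, $\ 0\preceq D'\preceq E$ and $\rho\in[1-3\gamma,1-\gamma]$. Let $X,Y\succ0$ be such that all eigenvalues of*

$$
X(C'+T^*(Y))\qquad\text{and}\qquad\rho^{-1}Y(D'+T(X))
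$$

*lie in $[1-\delta,1+\delta]$. Then all eigenvalues of $X$ and $Y$ lie in $[1/B,B]$, where $B=(12w)^{2n}$.*

*Proof.* Let $x_j,u_j$ and $y_i,v_i$ be the eigenvalues and orthonormal eigenvectors of $X$ and $Y$. Put

$$
b_{ij}=\sum_a|v_i^*A_au_j|^2,\qquad\pi_{ij}=y_ib_{ij}x_j .
$$

Let $c_j,c_j',d_i'$ be the diagonal entries of $C,C',D'$ in these bases. Taking diagonal entries in the hypotheses gives

$$
\sum_jb_{ij}=1-\gamma,\qquad c_j+\sum_ib_{ij}=1,
$$

$$
c_j'x_j+\sum_i\pi_{ij}\in[1-\delta,1+\delta],\qquad d_i'y_i+\sum_j\pi_{ij}\in[\rho(1-\delta),\rho(1+\delta)].
$$

Label the $2n$ eigenvalues by Lemma 2.3, with $K=3/\delta=12w$. We show that all of them are medium.

First, let $J$ index the large $x_j$ and let $I$ index the small $y_i$. For $j\in J$, we have $c_j+\sum_{i\notin I}b_{ij}\le(1+\delta)/K\le\delta$. Summing $b_{ij}$ over $I\times J$ gives

$$
(1-\delta)|J|\le(1-\gamma)|I| .
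$$

For $i\in I$, we have $d_i'y_i+\sum_{j\notin J}\pi_{ij}\le2/K\le\delta$. Summing $\pi_{ij}$ over $I\times J$ gives

$$
(1-3\gamma-2\delta)|I|\le(1+\delta)|J| .
$$

Second, let $J$ index the small $x_j$ and let $I$ index the large $y_i$. For $j\in J$, we have $c_j'x_j+\sum_{i\notin I}\pi_{ij}\le3/K=\delta$. For $i\in I$, we have $\sum_{j\notin J}b_{ij}\le2/K\le\delta$. Summing over $I\times J$ now gives

$$
(1-2\delta)|J|\le(1-\gamma+\delta)|I|,\qquad(1-\gamma-\delta)|I|\le|J| .
$$

Since $\delta=\gamma/4$, in both cases

$$
\big(1-\tfrac\gamma2\big)|J|\le\big(1-\tfrac{3\gamma}4\big)|I|,\qquad\big(1-\tfrac{7\gamma}2\big)|I|\le\big(1+\tfrac\gamma4\big)|J| .
$$

If $I$ is nonempty, the first inequality forces $|J|\le|I|-1$. The second then yields $1\le\frac{15}4\gamma n$, which contradicts $w\ge20n$. Hence $I$ is empty, and by the first inequality so is $J$. □

**Theorem 3.2.** *If $\operatorname{cap}(T)>0$, then Algorithm 1 with Gaussian coefficients succeeds with probability at least $\frac34$.*

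*Proof.* The algorithm computes the blocks (3.3) for $C=E$ and $D=0$. Take $X_*,Y_*$ from Lemma 2.2 and change basis with $P=X_*^{1/2}$ and $Q=Y_*^{1/2}$. This applies a block diagonal congruence to $\mathbf M$, so the two block traces transform as in (2.1). We may therefore carry out the analysis in the new basis, where (3.10) holds with $C=X_*\succ0$.

For $0\le\eta\le1$, let $\mathbf M_\eta=\mathbf M+\eta E$. This is the matrix (3.2) for the pair $(C+\eta E,\eta E)$. Denote the diagonal blocks of its inverse by $\mathbf X_\eta,\mathbf Y_\eta$, and put

$$
X_\eta=\tfrac1q\operatorname{btr}\mathbf X_\eta,\qquad Y_\eta=\operatorname{btr}\mathbf Y_\eta .
$$

We use two values of $\eta$, namely

$$
\eta_1=\frac1{4\Gamma},\qquad\eta_2=\Gamma^{-5},\qquad\text{where }\Gamma=2nNB .
$$

*Step 1: the regularized points are nearly central.* Let $\eta\in\{\eta_1,\eta_2\}$. By (3.10), the right-hand sides of (3.4) and (3.5) are at most

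$$
n\log(1+2N\eta^{-2})\le11n\log\Gamma .
$$

Each of $p$ and $q$ is uniform on $k$ values. So each of the four proximities, two for each $\eta$, has mean at most $11n\log\Gamma/k$.

From $w\ge20n$ we get $12w\le w^2$ and $2nwk\le w^{10}$, whence $\log\Gamma\le14n\log w$. By Markov's inequality, the probability that one of the four proximities exceeds $\delta^2/3$ is at most

$$
4\cdot48w^2\cdot\frac{154\,n^2\log w}k<\frac14 .
$$

Assume that none does. By Lemma 2.1, for $\eta\in\{\eta_1,\eta_2\}$ all eigenvalues of

$$
X_\eta\big(C+\eta E+T^*(Y_\eta)\big)\qquad\text{and}\qquad\tfrac qp\,Y_\eta\big(\tfrac\eta qE+T(X_\eta)\big) \tag{3.11}
$$

lie in $[1-\delta,1+\delta]$. By Lemma 3.1, those of $X_\eta$ and $Y_\eta$ lie in $[1/B,B]$.

*Step 2: $\mathbf M_0$ is invertible.* By (3.2), the Hermitian part of $\mathbf M_{\eta_1}^{-1}$ is $\mathbf X_{\eta_1}\oplus\mathbf Y_{\eta_1}$. Both summands are positive definite and have trace at most $nqB\le\Gamma$. For a unit vector $v$ and $z=\mathbf M_{\eta_1}^{-1}v$, we obtain

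$$
\eta_1\|z\|^2\le\operatorname{Re}(z^*\mathbf M_{\eta_1}z)=\operatorname{Re}(v^*\mathbf M_{\eta_1}^{-1}v)\le\Gamma .
$$

So the least singular value of $\mathbf M_{\eta_1}$ is at least $1/(2\Gamma)=2\eta_1$. It follows that $\mathbf M_\eta$ is invertible and $\|\mathbf M_\eta^{-1}\|\le4\Gamma$ for all $0\le\eta\le\eta_1$. In particular, $\mathbf A$ has full row rank.

*Step 3: removing the regularization.* The resolvent identity gives

$$
\|\mathbf M_0^{-1}-\mathbf M_{\eta_2}^{-1}\|\le16\Gamma^2\eta_2=16\Gamma^{-3}.
$$

Put $\xi=1/\Gamma$, so that $\xi\le\delta/10$. Both $\|X_0-X_{\eta_2}\|$ and $\|Y_0-Y_{\eta_2}\|$ are at most $16N\Gamma^{-3}\le\xi/B$. Therefore

$$
(1-\xi)X_{\eta_2}\preceq X_0\preceq(1+\xi)X_{\eta_2},\qquad(1-\xi)Y_{\eta_2}\preceq Y_0\preceq(1+\xi)Y_{\eta_2}.
$$

Take $\eta=\eta_2$ in (3.11). Deleting the terms $\eta E$ and $\frac\eta qE$ lowers the eigenvalues by at most $\eta_2B\le\xi$. Replacing $X_{\eta_2},Y_{\eta_2}$ by $X_0,Y_0$ then multiplies them by factors between $(1-\xi)^2$ and $(1+\xi)^2$. Hence all eigenvalues of

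$$
X_0(C+T^*(Y_0))\qquad\text{and}\qquad\tfrac qp\,Y_0T(X_0)
$$

lie in $[1-2\delta,1+2\delta]$.

Consequently, the eigenvalues of $X_0T^*(Y_0)$ are at most $1+\gamma/2$, and those of $Y_0T(X_0)$ lie in $[1-4\gamma,1]$. For $Z=(1-\gamma)X_0\oplus Y_0\succ0$, all eigenvalues of $Z\Omega(Z)$ are thus at most $1-\gamma/2$. Moreover,

$$
\operatorname{def}(Z)\le2n-2n(1-\gamma)(1-4\gamma)\le10n\gamma\le\epsilon .
$$

These are the conditions tested by the algorithm. □

*Proof of Theorem 1.1.* The order of $\mathbf A\mathbf A^*$ is $np\le nwk=O(n^6\epsilon^{-3}\log\frac n\epsilon)$.

Replace the real and the imaginary part of each $g_{ars}$ by $\frac1{2m}$ times a sum of $2m^2$ independent random signs. By the Berry–Esseen theorem, this changes the probability that such a part lies in any given interval by $O(1/m)$.

Fix $p$ and $q$, and let $\Delta=\det(\mathbf A\mathbf A^*)$. Both $\Delta$ and the entries of $\Delta Z$ are polynomials of degree at most $2nN$ in the $2lpq$ real random variables. Success means that

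$$
\Delta>0,\quad\Delta Z\succ0,\quad\Delta^3\big((1-\tfrac\gamma2)Z-Z\Omega(Z)Z\big)\succeq0,\quad\Delta^2(\epsilon-\operatorname{def}(Z))\ge0 .
$$

Definiteness and semidefiniteness are determined by the signs of the coefficients of the characteristic polynomial. So success is determined by the signs of $O(n)$ real polynomials of degree $O(n^2N)$. When all variables but one are fixed, the success set is therefore a union of $O(n^3N)$ intervals and points.

Replacing the variables one at a time changes the success probability by $O(ln^3N^3/m)$ in total. A suitable $m=O(ln^3N^3)$ makes this at most $\frac14$, and Theorem 3.2 gives success probability at least $\frac12$.

For rational data, the algorithm consists of a bounded number of parallel stages of sums, matrix products, inverses and characteristic polynomials. After denominators are cleared, each stage has circuits of polynomial size and polylogarithmic depth [2]. □

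From now on, Algorithm 1 refers to this version with coin tosses.

## 4. A Primal-dual IPM for Operator Scaling

Any $Z\succ0$ with $C(Z)\succ0$ lies exactly on the central path (1.2) for the cost matrix $C=C(Z)$, at $\mu=1$. Divide the points of this path by $\sqrt\mu$ and put $1-t=\mu^{-1/2}$. The path becomes

$$
S(t)=(1-t)C+\Omega(Z(t)),\qquad Z(t)S(t)=E,\qquad Z(0)=Z. \tag{4.1}
$$

We follow it by a truncated power series, a device used for linear optimization in [19]. Write $Z(t)=\sum_jZ_jt^j$ and $S(t)=\sum_jS_jt^j$. Then

$$
Z_0=Z,\qquad S_0=Z^{-1},\qquad S_1=\Omega(Z_1)-C,\qquad S_j=\Omega(Z_j)\quad(j\ge2).
$$

Comparing coefficients in $Z(t)S(t)=E$ gives

$$
Z_1+Z\Omega(Z_1)Z=ZCZ,\qquad Z_j+Z\Omega(Z_j)Z=-\sum_{i=1}^{j-1}Z_iS_{j-i}Z\quad(j\ge2). \tag{4.2}
$$

All these Newton systems have the same coefficient matrix, and they preserve the block diagonal form $X\oplus Y$. No corrector steps are needed, because each new iterate is exactly central for its own cost matrix.

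**Algorithm 2: Primal-dual IPM for operator scaling**

> **Input** $A_1,\dots,A_l$ and an accuracy parameter $\epsilon$;
> **begin**
> &emsp;obtain $Z$ from Algorithm 1 with accuracy $\frac12$, and stop with failure if it fails;
> &emsp;$\lambda:=1/(40n)$;
> &emsp;**for** $\nu=1,\dots,10(2n+1)\lceil\log_2(6n/\epsilon)\rceil$ **do**
> &emsp;&emsp;let $r$ be the least integer with $5^{-r}\le\lambda/90$;
> &emsp;&emsp;solve (4.2) with $C=C(Z)$ for $Z_1,\dots,Z_r$;
> &emsp;&emsp;choose a block diagonal Hermitian $Z_+$ with $\big\|Z_+-\sum_{j=0}^r5^{-j}Z_j\big\|_Z\le\frac12\,5^{-r}$;
> &emsp;&emsp;$Z:=Z_+$; $\ \lambda:=\lambda/6$;
> &emsp;**end do**
> &emsp;return $Z$;
> **end**

The freedom in the choice of $Z_+$ is used only for rounding, which is specified in Section 6.

## 5. An Estimation for the Step Size

We now show that the step $t=\frac15$ is admissible for all data and in every dimension. The first lemma uses the fixed point iteration of Helton et al. [13].

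**Lemma 5.1.** *Let $Z=X\oplus Y\succ0$ and $C(Z)\succ0$. Then the systems (4.2) have unique solutions. These are Hermitian and satisfy $\|Z_j\|_Z\le2$.*

*Proof.* Change basis so that $Z=E$. Then $\Omega(E)=E-C\prec E$. Since $\Omega$ preserves the Löwner order, it is a strict contraction on Hermitian matrices in the spectral norm. So $U\mapsto U+\Omega(U)$ is invertible, and (4.2) is uniquely solvable.

For complex $t$ with $|t|<1$, define

$$
U^{(0)}(t)=E,\qquad U^{(i+1)}(t)=\big((1-t)C+\Omega(U^{(i)}(t))\big)^{-1}.
$$

A matrix with positive definite Hermitian part has an inverse with the same property. By induction, every $U^{(i)}$ is holomorphic in the unit disc, has positive definite Hermitian part, equals $E$ at $t=0$, and is Hermitian for real $t$. In particular, its Taylor coefficients $U_j^{(i)}$ are Hermitian.

Carathéodory's inequality states that a holomorphic function on the unit disc with positive real part and value $1$ at $0$ has Taylor coefficients of modulus at most $2$. Applying it to $v^*U^{(i)}(t)v$ for all unit vectors $v$ gives $\|U_j^{(i)}\|\le2$.

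Expanding the inverse shows that $U_j^{(i+1)}$ equals $-\Omega(U_j^{(i)})$ plus a fixed polynomial function of $U_1^{(i)},\dots,U_{j-1}^{(i)}$. Since $\Omega$ is a strict contraction, induction on $j$ shows that each $U_j^{(i)}$ converges as $i\to\infty$. The limits solve (4.1) as a formal power series, so they are the $Z_j$. □

**Lemma 5.2.** *Suppose that $Z\succ0$ and $C(Z)\succeq\lambda Z^{-1}$ at the start of an iteration. Then*

$$
\tfrac14Z\preceq Z_+\preceq2Z,\qquad\tfrac\lambda6Z_+^{-1}\preceq C(Z_+)\preceq\tfrac9{10}\,C(Z).
$$

*Proof.* Again assume $Z=E$, so that $\lambda E\preceq C\preceq E$. By Lemma 5.1, the series $W=\sum_j5^{-j}Z_j$ converges, and

$$
\|W-E\|\le\tfrac12,\qquad C(W)=\tfrac45C .
$$

Its tail after order $r$ has norm at most $\frac125^{-r}$. Hence $\|Z_+-W\|\le5^{-r}\le\lambda/90$, which proves the first claim.

Since $\|Z_+^{-1}\|\le4$ and $\|W^{-1}\|\le2$,

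$$
\|C(Z_+)-\tfrac45C\|\le\|Z_+^{-1}-W^{-1}\|+\|\Omega(Z_+-W)\|\le9\cdot5^{-r}\le\lambda/10 .
$$

Thus $\frac7{10}C\preceq C(Z_+)\preceq\frac9{10}C$. Finally, $\frac7{10}C\succeq\frac{7\lambda}{40}Z_+^{-1}\succeq\frac\lambda6Z_+^{-1}$. □

## 6. Iteration Complexity

Lemma 5.2 shows that the cost matrix decreases geometrically. However, $\operatorname{def}(Z)=C(Z)\bullet Z$, and $Z$ may grow at the same time. The next lemma controls this effect when the initial point is a $\frac12$-scaling.

**Lemma 6.1.** *Let $Z^0$ be a $\frac12$-scaling and let $K>4n$. If $Z=X\oplus Y\succ0$ and*

$$
0\preceq C(Z)\preceq K^{-(2n+1)}(Z^0)^{-1},
$$

*then $\operatorname{def}(Z)\le6n/K$.*

*Proof.* Change basis so that $Z^0=E$. Let $z_i,u_i$ be the $2n$ eigenvalues and orthonormal eigenvectors of $Z$. The matrices

$$
b_{ij}=u_i^*\,\Omega(u_ju_j^*)\,u_i,\qquad\pi_{ij}=z_ib_{ij}z_j
$$

are symmetric and nonnegative. The row sums of $(b_{ij})$ are $1-c_i$, where $c_i\ge0$ and $\sum_ic_i\le\frac12$. The row sums of $(\pi_{ij})$ are $1-f_i$, where

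$$
0\le f_i=z_i\,u_i^*C(Z)u_i\le z_iK^{-(2n+1)},\qquad\sum_if_i=\operatorname{def}(Z).
$$

Apply Lemma 2.3. Let $I$ index the large eigenvalues and $J$ the small ones. Then $f_i\le1/K$ for $i\notin I$.

For $i\in I$, we have $\sum_{j\notin J}b_{ij}\le1/K$. Therefore

$$
|I|-\frac12-\frac{2n}K\le\sum_{I\times J}b_{ij}\le|J| .
$$

Since $K>4n$, it follows that $|I|\le|J|$.

For $j\in J$, we have $f_j+\sum_{i\notin I}\pi_{ij}\le2/K$. Therefore

$$
|J|-\frac{4n}K\le\sum_{I\times J}\pi_{ij}\le|I|-\sum_{i\in I}f_i .
$$

So $\sum_{i\in I}f_i\le4n/K$. The remaining $f_i$ add up to at most $2n/K$. □

*Proof of Theorem 1.2.* Only the call to Algorithm 1 can fail, and Theorem 1.1 bounds the probability of this when $\operatorname{cap}(T)>0$. Suppose that the call returns $Z^0$, and let $Z^\nu$ be the point after $\nu$ iterations.

*Correctness.* The call has $w=20n$, so $Z^0$ is a $\frac12$-scaling with $C(Z^0)\succeq\frac1{40n}(Z^0)^{-1}$. Lemma 5.2 therefore applies at every iteration and gives

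$$
0\prec C(Z^\nu)\preceq(9/10)^\nu C(Z^0)\preceq e^{-\nu/10}(Z^0)^{-1}.
$$

At termination, $e^{-\nu/10}\le K^{-(2n+1)}$ for $K=6n/\epsilon$. By Lemma 6.1, the output is an $\epsilon$-scaling.

*Number of operations.* With accuracy $\frac12$, Algorithm 1 takes a number of operations polynomial in $n$ and $l$. It is followed by $O(n\log\frac n\epsilon)$ iterations. Iteration $\nu$ solves $r=O(\nu+\log n)$ linear systems of order $O(n^2)$.

*Rounding.* We first choose a basis in which $Z^0$ is well conditioned, without taking square roots. In Algorithm 1,

$$
\mathbf X=\mathbf X\mathbf X^*,\qquad\mathbf Y=(\mathbf Y\mathbf A)(\mathbf Y\mathbf A)^* .
$$

Placing block rows side by side writes each of $\operatorname{btr}\mathbf X$ and $\operatorname{btr}\mathbf Y$ as $UU^*$, where $U$ is a known matrix with $n$ independent rows and at most $nq^2$ columns.

Orthogonalize the rows of $U$ without normalizing them. Divide each resulting row by the largest absolute value among the real and imaginary parts of its entries. This gives a factorization $U=PU'$ in which $U'U'^*$ is diagonal with entries in $[1,\beta]$, where $\beta=2nq^2$. Use the two factors obtained in this way as $P$ and $Q$ in (2.1), run the iterations in the new basis, and change back at the end.

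In the new basis, the eigenvalues of $Z^0$ lie in $[1/\beta,\beta]$. By Lemma 5.2, those of $Z^\nu$ lie in $[4^{-\nu}/\beta,\,2^\nu\beta]$. An admissible $Z_+$ is therefore obtained by rounding the truncated series to dyadic numbers with $O(\nu+\log n)$ digits, keeping it Hermitian. Bisection does this with $O(\nu+\log n)$ operations per entry.

*Length of the numbers.* Let the data be rational. Gaussian elimination, and hence the orthogonalization above, produces numbers of polynomial length [8]. The iterates have polynomial length because they are rounded. Within one iteration, induction in (4.2) shows that each entry of $Z_j$ is a polynomial with integer coefficients and degree $O(j)$ in the entries of $Z$, $C(Z)$, the $H_a$ and the inverse of the common coefficient matrix. So the entries of $Z_1,\dots,Z_r$ have a common denominator of polynomial length. Their magnitudes are bounded by Lemma 5.1. □

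**Corollary 6.1.** *Within the bounds of Theorem 1.2, and with success probability at least $\frac12$, one can compute:*

i) *a number between $\operatorname{cap}(T)$ and $(1+\epsilon)\operatorname{cap}(T)$, if $\operatorname{cap}(T)>0$;*

ii) *a real $\epsilon$-scaling, if the $A_a$ are real and $\operatorname{cap}(T)>0$;*

iii) *matrices $X,Y\succ0$ such that all eigenvalues of $YT(X)/n$ and $XT^*(Y)/m$ lie in $[1-\epsilon,1]$, if the $A_a$ are $m\times n$ and $\inf_{X\succ0}(\det T(X))^n/(\det X)^m>0$. Here the bounds are also polynomial in $m$.*

*Proof.* For i), compute an $(\epsilon/n)$-scaling and return $1/(\det X\det Y)$. Lemma 2.4 gives the claim.

For ii), let $X\oplus Y$ be an $(\epsilon/2)$-scaling and put $S=Y^{-1}$. Let $\mathcal A$ be the $ln\times n$ matrix obtained by stacking the $A_a$. The condition $T^*(Y)\preceq X^{-1}$ says that $(E_l\otimes S^{-1/2})\mathcal AX^{1/2}$ has norm at most $1$. So $C(X\oplus Y)\succeq0$ is equivalent to

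$$
T(X)\preceq S,\qquad\mathcal AX\mathcal A^*\preceq E_l\otimes S .
$$

These conditions are linear in $(X,S)$ and have real coefficients. They therefore hold for $(X+\bar X,\,S+\bar S)$, where the bar denotes entrywise conjugation. With $D=S-T(X)\succeq0$, the new point has

$$
\operatorname{def}=2\,(S+\bar S)^{-1}\bullet(D+\bar D)\le2\,S^{-1}\bullet D+2\,\bar S^{-1}\bullet\bar D\le\epsilon .
$$

For iii), use the square matrices $e_re_s^T\otimes A_a$ of order $mn$, where $r\le n$ and $s\le m$. Their operators are

$$
\tilde T(\mathbf X)=E_n\otimes T(\operatorname{btr}\mathbf X),\qquad\tilde T^*(\mathbf Y)=E_m\otimes T^*(\operatorname{btr}\mathbf Y),
$$

where the blocks of $\mathbf Y$ are now $m\times m$. Since $\det\mathbf X\le\det(\frac1m\operatorname{btr}\mathbf X)^m$, the capacity of $\tilde T$ is positive. An $\epsilon$-scaling of $\tilde T$ satisfies

$$
(1-\epsilon)\tilde T(\mathbf X)^{-1}\preceq\mathbf Y\preceq\tilde T(\mathbf X)^{-1},\qquad(1-\epsilon)\tilde T^*(\mathbf Y)^{-1}\preceq\mathbf X\preceq\tilde T^*(\mathbf Y)^{-1}.
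$$

Taking block traces proves the claim for $X=\operatorname{btr}\mathbf X$ and $Y=\operatorname{btr}\mathbf Y$. □

## 7. Conclusion

For the instances of (1.1) that come from operator scaling, complete positivity can take the place of convexity. It gives a random matrix formula for a nearly central point, and it allows steps of constant length along the central path. Together, these facts yield a randomized strongly polynomial algorithm for approximate operator scaling and for approximating the capacity, on all inputs of positive capacity.

The polynomial bounds have high degree, and we make no claim about practical performance. Unlike the algorithms of [5, 17] for frames and matrices, ours is randomized and treats only uniform marginals. We leave open whether these two restrictions can be removed, and whether Theorem 1.1 has a version with circuit size polynomial in $\log\frac1\epsilon$.
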